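# The Cost of Regularization with a Hilbert Scale Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an equation $Tx=y$ that is ill-posed of degree $a$ in the Hilbert scale of an operator $L$, preconditioned CGNE applies three operators: $T$, $T^*$ and $L^{-2s}$, where $-a/2\le s\le0$. We ask how many black-box applications of these operators a deterministic method needs, in the worst case, to reach the optimal error order at noise level $\delta$. We assume polynomially decaying singular values and that $T^*T$ is an isomorphism of order $2a$ throughout the scale. The answer depends on the arithmetic of $s/a$. For rational $s/a$ we find the exact order, a power of $1/\delta$ governed by the denominator. In particular, the known exponent for preconditioned CGNE is optimal only for $s=0$ and $s=-a/2$. For irrational $s/a$ the cost is $\delta^{-o(1)}$, and it is $\exp(\Theta(\sqrt{\log(1/\delta)}))$ exactly when $s/a$ is badly approximable.

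## 1 Introduction

We are concerned with the work needed to solve a linear ill-posed equation

$$Tx=y \tag{1}$$

from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Suppose that $T$ smooths by $a$ steps in the Hilbert scale $(\mathcal X_r)$ of an operator $L$, that its singular values are $O(n^{-\alpha})$, and that the solution $x^\dagger$ lies in $\mathcal X_u$. The optimal order of the error is then $\delta^{u/(a+u)}$.

Following work with Neubauer on Landweber iteration [6], Egger [5] preconditioned the conjugate gradient method for the normal equations (CGNE) by $M=L^{-2s}$, $-a/2\le s\le 0$. The resulting method, HSCGNE, attains the optimal error order after $O(\delta^{-f(s)})$ steps, where

$$f(s)=\frac1{(2\mu+1)\big(\alpha+\frac1{1-\beta}\big)},\qquad \mu:=\frac u{2a},\qquad \beta:=-\frac sa\in[0,\tfrac12]. \tag{2}$$

For $s=0$ this is the classical bound for CGNE [7, 10]. The exponent decreases with $\beta$, so $s=-a/2$ is the best choice for HSCGNE.

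Each step of HSCGNE applies $T$, $T^*$ and $M$ once. We determine how much can be gained by combining these three operations in any other way. Let $k(\delta)$ be the least number of applications with which a deterministic method attains the optimal error order, with a sufficiently large fixed constant, on all problems satisfying Assumption 1 below. If $\beta=p/q$ in lowest terms, we prove

$$k(\delta)\sim\delta^{-\frac1{(2\mu+1)(\alpha+q)}}, \tag{3}$$

where $\sim$ means equality up to bounded factors. If $\beta$ is irrational and $q_n$ are the denominators of its continued fraction convergents, we prove

$$c\,D\le\log k(\delta)\le c'D\log D,\qquad D=\min_n\Big(q_n+\frac{\log(1/\delta)}{q_n}\Big). \tag{4}$$

For badly approximable $\beta$ we remove the factor $\log D$.

Thus no deterministic method improves on (2) at $s=-a/2$, whereas (2) can be improved for every $-a/2<s<0$. Once all methods are admitted, $s=-a/2$ is asymptotically the *worst* nontrivial choice. The lower bounds remain valid under the hypotheses of [5]. The upper bounds use a stronger link between $T$ and $L$, which holds, e.g., for injective elliptic pseudodifferential operators.

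The closest earlier lower bounds are those of Nemirovsky [11, 12], who established the optimality of Krylov information among methods that apply only $T$ and $T^*$. The case $s=0$ belongs to that theory, and we use its technique of adaptively rotating a hard problem. For randomized methods and well-posed systems, see the recent papers [4, 13]. These results do not provide for a preconditioner, which changes the source of the difficulty. Indeed, if $T^*T=L^{-2a}$ and $\beta=p/q>0$, then $M^q(T^*T)^p=I$, so exact data are inverted at fixed cost. The lower bound in (3) is then caused entirely by noise. Our upper bounds use noncommutative polynomials, which also occur in multipreconditioned GMRES [9], and recursive polynomial preconditioning, an idea from multilevel methods [1].

Section 2 fixes the problem class and the cost model and recalls the result of [5]. Section 3 proves the lower and upper bounds, and Section 4 gives examples.

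## 2 On iterations in Hilbert scales and their cost

### 2.1 The problem class

Let $\mathcal X,\mathcal Y$ be real, separable, infinite dimensional Hilbert spaces, and let $T:\mathcal X\to\mathcal Y$ be bounded. Let $L$ be selfadjoint and strictly positive in $\mathcal X$, and let $\mathcal X_r$ be the associated scale with norms $\|x\|_r=\|L^rx\|$. To measure smoothness in units of $2a$, we set

$$A:=T^*T,\qquad\Lambda:=L^{-2a},\qquad \mathcal H_r:=\mathcal X_{2ar},\qquad |x|_r:=\|\Lambda^{-r}x\|,\qquad \mathcal H_\infty:=\bigcap_r\mathcal H_r .$$

Then $M=\Lambda^{-\beta}$. Fix $a,u,\alpha>0$, $s\in[-a/2,0]$ and a nondecreasing function $\kappa:[0,\infty)\to(1,\infty)$. A problem $(T,L,x^\dagger,y^\delta)$ is *admissible* if it satisfies the following conditions.

**Assumption 1**

(A1) $|x^\dagger|_\mu=\|x^\dagger\|_u\le1$ *and* $\|Tx^\dagger-y^\delta\|\le\delta$.

(A2) *$A$ maps $\mathcal H_\infty$ onto itself, and for all $r\in\mathbb R$ and $x\in\mathcal H_\infty$,*
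$$\kappa(|r|)^{-1}|x|_r\le|Ax|_{r+1}\le\kappa(|r|)\,|x|_r .$$

(A3) *$\Lambda$ is compact, and its $n$th largest eigenvalue is at most $n^{-2\alpha}$.*

By (A2), $\|Tx\|^2\le\kappa(\frac12)|x|_{-1/2}^2$. Hence $T^*:\mathcal Y\to\mathcal H_{1/2}$ is bounded, and the singular values of $T$ are $O(n^{-\alpha})$.

**Definition 1** *A method is given $y^\delta$, $\delta$ and $a,s,u,\alpha,\kappa$. It accesses $T$ and $L$ only through calls*
$$x\mapsto Tx\quad(x\in\mathcal X),\qquad y\mapsto T^*y\quad(y\in\mathcal Y),\qquad x\mapsto Mx\quad(x\in\mathcal D(M)).$$
*Each call, and the output $\hat x\in\mathcal X$, is an arbitrary deterministic function of the input and the earlier answers. We denote by $k_C(\delta)$ the least $k\ge1$ such that some method with at most $k$ calls satisfies*
$$\|\hat x-x^\dagger\|\le C\delta^{\frac u{a+u}} \tag{5}$$
*for every admissible problem. If there is no such $k$, then $k_C(\delta)=\infty$.*

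Throughout, $\delta$ is sufficiently small, and

$$\gamma:=\delta^{\frac2{2\mu+1}},\qquad N:=\log(1/\gamma).$$

Thus $\delta=\gamma^{\mu+1/2}$, and the right-hand side of (5) is $C\gamma^\mu$. The letters $c,c_1,C_0$ denote positive constants that depend only on $a,s,u,\alpha,\kappa$ and, in lower bounds, on $C$. The value of $c$ may change between occurrences.

### 2.2 Preconditioned CGNE

Started at zero, the $k$th HSCGNE iterate minimizes $\|Tx-y^\delta\|$ over

$$\operatorname{span}\{(MA)^iMT^*y^\delta:0\le i<k\}. \tag{6}$$

The iteration stops at the first index $k_*$ with residual at most $\tau\delta$, where $\tau>1$ is fixed.

**Theorem 1** ([5, Theorems 4 and 5]) *Let $T$ have a bounded injective extension to $\mathcal X_{-a}$. Suppose that $B=TL^{-s}$ has singular values $O(n^{-\tilde\alpha})$ and that $x^\dagger\in L^{-s}\mathcal R\big((B^*B)^{\frac{u-s}{2(a+s)}}\big)$. Then the error of HSCGNE is $O(\delta^{\frac u{a+u}})$, and $k_*=O\big(\delta^{-\frac{a+s}{(a+u)(\tilde\alpha+1)}}\big)$.*

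**Remark 1** Under Assumption 1, $B^*B:\mathcal H_r\to\mathcal H_{r+1-\beta}$ is an isomorphism for all $r$. By interpolation, the source condition of Theorem 1 then means $x^\dagger\in\mathcal X_u$. Moreover one may take $\tilde\alpha=(1-\beta)\alpha$, which gives (2).

## 3 Complexity analysis

### 3.1 Lower bounds

We first reduce arbitrary methods to polynomials in two variables. Let $(e_n)$ and $(f_n)$ be orthonormal bases of $\mathcal X$ and $\mathcal Y$, and put $\kappa_0:=\kappa(0)$.

**Lemma 1** *Consider an admissible problem with $\Lambda e_n=\lambda_ne_n$ and $Te_n=\sqrt{t_n}\,f_n$, in which*
$$x^\dagger\in E:=\operatorname{span}\{e_1,\dots,e_m\},\qquad y^\delta\in E':=\operatorname{span}\{f_1,\dots,f_m\}.$$
*Let $\mathcal K_k:=\operatorname{span}\{A^iM^jT^*y^\delta:i,j\ge0,\ i+j<k\}$. Every method with at most $k$ calls has error at least $\operatorname{dist}(x^\dagger,\mathcal K_k)$ on some unitarily equivalent problem.*

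PROOF. We answer the calls while constructing linear isometries $U$ in $\mathcal X$ and $V$ in $\mathcal Y$. Their domains are finite dimensional spaces of finitely supported vectors. Initially $\mathcal D(U)=\{0\}$, and $V$ is the identity on $\mathbb Ry^\delta$.

Suppose the method asks for $Tx$. If $x\notin\mathcal R(U)$, choose $n>m$ with $e_n\perp\mathcal D(U)$, and let $Ue_n$ be the normalized component of $x$ orthogonal to $\mathcal R(U)$. Now $x=U\xi$ for some $\xi\in\mathcal D(U)$. Adjoin $T\xi$ to $\mathcal D(V)$, extend $V$ isometrically in any way, and answer $VT\xi$. Calls of $M$ and $T^*$ are treated in the same way, with answers $UMU^{-1}x$ and $UT^*V^{-1}y$.

All three operators are diagonal. By induction, after $j$ calls the orthogonal projection of $\mathcal D(U)$ onto $E$ lies in $\mathcal K_j$, and that of $\mathcal D(V)$ onto $E'$ lies in $\mathbb Ry^\delta+T\mathcal K_j$. Treating the output like the argument of a call, we obtain $\hat x=U\xi$, where the projection of $\xi$ onto $E$ lies in $\mathcal K_k$.

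Extend $U$ and $V$ to unitary operators. Since $Vy^\delta=y^\delta$, the problem $(VTU^*,ULU^*,Ux^\dagger,y^\delta)$ is admissible. It produces exactly the answers given, and its error is $\|\xi-x^\dagger\|\ge\operatorname{dist}(x^\dagger,\mathcal K_k)$. □

**Lemma 2** *Suppose a method with at most $k$ calls satisfies (5) on all admissible problems. Let $(t_i,\lambda_i)$, $1\le i\le m$, be pairs of positive numbers with*
$$\kappa_0^{-1}\le t_i/\lambda_i\le\kappa_0,\qquad\lambda_i\le(2m)^{-2\alpha}.$$
*Then there is a polynomial $F$ of total degree at most $k$ whose values $F_i:=F(t_i,\lambda_i^{-\beta})$ satisfy*
$$|1-F_i|\le C(\gamma/\lambda_i)^\mu,\qquad|F_i|\le C(t_i/\gamma)^{1/2},\qquad1\le i\le m. \tag{7}$$

PROOF. Assign the $i$th pair to both indices $i$ and $m+i$, and put $t_n=\lambda_n=n^{-2\alpha}$ for $n>2m$. The resulting diagonal operators satisfy (A2) and (A3). For any probability vector $w\in\mathbb R^{2m}$, condition (A1) holds for

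$$x^\dagger=\sum_{i=1}^m\sqrt{w_i}\,\lambda_i^\mu e_i,\qquad y^\delta=Tx^\dagger+\delta\sum_{i=1}^m\sqrt{w_{m+i}}\,f_{m+i}.$$

Let $g$ be a polynomial of total degree less than $k$, and put $F(t,t')=t\,g(t,t')$. Then

$$\|g(A,M)T^*y^\delta-x^\dagger\|^2=\sum_{i=1}^m\Big(w_i\lambda_i^{2\mu}(1-F_i)^2+w_{m+i}\frac{\delta^2F_i^2}{t_i}\Big).$$

By Lemma 1, the minimum over $g$ is at most $C^2\gamma^{2\mu}$ for each $w$. The expression is linear in $w$ and convex in $(F_i)$. By the minimax theorem [14], the infimum over $g$ of the maximum over $w$ obeys the same bound. This infimum is attained, because the maximum is coercive in $(F_i)$. Taking unit vectors for $w$ gives (7). □

Next we place the pairs on a curve along which $F$ is a Laurent polynomial in one variable. Rational approximations of $\beta$ determine how long this curve can be.

**Proposition 1** *For every $C>0$ there are $c,W_0>0$ with the following property. If $0\le p\le q$ are integers, $q\ge1$, $W\ge W_0$, and*
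$$W\,|\beta-p/q|\le\beta\log\kappa_0, \tag{8}$$
*then*
$$k_C(\delta)\ge c\,\min\Big\{\sinh\frac W{2q},\ \frac1q\,(\gamma e^W)^{-\frac1{2\alpha}}\Big\}. \tag{9}$$

PROOF. We may assume $C\ge1$ and $k:=k_C(\delta)<\infty$. Put $d=qk$ and $\gamma_*=(8C)^{1/\mu}\gamma$, and define $W_0$ by $e^{W_0/2}=8C(\gamma_*/\gamma)^{1/2}$. Let $\theta=p/(q\beta)$. If $\beta=0$, then $p=0$ and we let $\theta=1$. Consider the curve

$$t(\xi)=\gamma_*e^\xi,\qquad\lambda(\xi)=\gamma_*e^{\theta\xi},\qquad|\xi|\le W.$$

By (8), $\kappa_0^{-1}\le t/\lambda\le\kappa_0$ along it. With $z=e^{\xi/q}$ we have $t=\gamma_*z^q$ and $\lambda^{-\beta}=\gamma_*^{-\beta}z^{-p}$. Hence, for $F$ of total degree at most $k$, the function $\Phi(\xi):=F(t(\xi),\lambda(\xi)^{-\beta})$ is a linear combination of the powers $z^j$, $|j|\le d$. It follows that

$$\Phi(\xi)+\Phi(-\xi)=P(v(\xi)),\qquad v(\xi):=\sinh^2\frac\xi{2q},$$

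for a polynomial $P$ of degree at most $d$.

As nodes we take $\pm W_0$ and $\pm\xi_j$, where

$$v(\xi_j)=v(W)\sin^2\frac{j\pi}{8d},\qquad 0\le j\le4d.$$

There are at most $11d$ nodes, and $\lambda\le\kappa_0\gamma_*e^W$ at each of them. If $\kappa_0\gamma_*e^W>(22d)^{-2\alpha}$, then (9) holds through its second term.

Otherwise, take $F$ from Lemma 2. At the nodes, (7) gives

$$|1-\Phi(\xi)|\le\tfrac18\quad(\xi\ge0),\qquad|\Phi(\xi)|\le\tfrac18e^{(W_0+\xi)/2}\quad(\xi\le0).$$

Therefore $P(0)\ge\frac74$, $P(v(W_0))\le\frac54$, and $|P(v(\xi_j))|\le c_1$ for all $j$.

The function $P(v(W)\sin^2(\varphi/2))$ is a trigonometric polynomial of degree at most $d$. Every $\varphi\in[0,\pi]$ is within $\pi/(8d)$ of a point $j\pi/(4d)$. Since $\pi/8<1/2$, Bernstein's inequality yields $|P|\le2c_1$ on $[0,v(W)]$. Markov's inequality (see [2] for both) now gives

$$\frac12\le P(0)-P(v(W_0))\le4c_1d^2\,\frac{v(W_0)}{v(W)}\le4c_1k^2\,\frac{\sinh^2(W_0/2)}{v(W)}.$$

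The last step uses $q\sinh(W_0/2q)\le\sinh(W_0/2)$. Thus $k\ge c\sinh(W/2q)$. □

For irrational $\beta$, let $p_n/q_n$ be its convergents, so that $q_0=1$ and $|\beta-p_n/q_n|<1/(q_nq_{n+1})$; cf. [3]. Put

$$D(N):=\min_n\,(q_n+N/q_n).$$

This agrees with $D$ in (4) up to bounded factors, and $2\sqrt N\le D(N)\le N+1$. If $q_n\le\sqrt N<q_{n+1}$, then

$$\min\{N/q_n,\,q_{n+1}\}\le D(N)\le2\min\{N/q_n,\,q_{n+1}\}. \tag{10}$$

The left inequality holds because every denominator is at most $q_n$ or at least $q_{n+1}$. The right one follows by inserting these two denominators.

**Theorem 2** *Let $C>0$. If $\beta=p/q$ in lowest terms, then*
$$k_C(\delta)\ge c\,\delta^{-\frac1{(2\mu+1)(\alpha+q)}},$$
*and this holds even if only problems with $T^*T=L^{-2a}$ are admitted. If $\beta$ is irrational, then $\log k_C(\delta)\ge c\,D(N)$.*

PROOF. In the rational case (8) holds for every $W$, and the proof of Proposition 1 uses only pairs with $t=\lambda$. Choose $e^W=\gamma^{-q/(q+\alpha)}$. Both terms in (9) are then of order $\gamma^{-1/(2(q+\alpha))}$, which is the asserted power of $\delta$.

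In the irrational case choose $n$ with $q_n\le\sqrt N<q_{n+1}$. Apply Proposition 1 to $p_n/q_n$ with

$$W=\min\{\tfrac12,\beta\log\kappa_0\}\cdot\min\{N,q_nq_{n+1}\}.$$

Then (8) holds, and $W\ge c\sqrt N\ge W_0$. By (10), $W/q_n\ge cD(N)$. The second term in (9) is at least $N^{-1/2}e^{N/(4\alpha)}$. The claim follows from $2\sqrt N\le D(N)\le N+1$. □

**Remark 2** Suppose the output is required to lie in the space (6). Then $F$ in Lemma 2 can be taken as a polynomial of degree at most $k$ in $t\lambda^{-\beta}$. On the curve $t=\lambda$, the same proofs apply with $d=k$ and the real number $1/(1-\beta)$ in place of $q$. They give $k\ge c\,\delta^{-f(s)}$. So (2) is sharp for HSCGNE, and the gains below require a different method.

### 3.2 Products of $A$ and $M$

A *word* is a product of $i$ factors $A$ and $j$ factors $M$ in any arrangement. Its *length* is $i+j$ and its *order* is $i-j\beta$. A word of small positive order will serve as a substitute for a small power of $\Lambda$. No commutativity is assumed.

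**Lemma 3** *Let $i,j\ge0$ be integers, not both odd, with $\eta:=i-j\beta\in(0,1]$. Put $\ell=i+j$ and $K=\kappa(4)$. There is a word $Z$ with $i$ factors $A$ and $j$ factors $M$ that has the following properties.*

(a) *$Z$ maps $\mathcal H_1$ into itself and can be applied to any vector of $\mathcal H_1$ with at most $2\ell$ calls.*

(b) *$Z$ extends to a bounded, selfadjoint, positive operator on $\mathcal X$, and*
$$K^{-4\ell}\Lambda^{\omega\eta}\le Z^\omega\le K^{4\ell}\Lambda^{\omega\eta},\qquad0\le\omega\le4. \tag{11}$$

(c) *For each $r\ge0$ we have $\mathcal D(Z^{-r/\eta})=\mathcal H_r$ and $\|Z^{-r/\eta}x\|\sim|x|_r$, with constants depending only on $r,\eta,\ell,\kappa$.*

PROOF. Place the factors $A$ at the points $(l-\frac12)/i$, $1\le l\le i$, and the factors $M$ at the points $(l-\frac12)/j$, $1\le l\le j$. Apply them in the order of these points. The configuration is symmetric about $\frac12$, and there is no tie at $\frac12$ because $i$ and $j$ are not both odd. Breaking other ties symmetrically gives a palindrome $Z$.

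When the point $\tau$ is reached, the numbers of factors applied differ from $i\tau$ and $j\tau$ by at most $\frac12$. So each partial product has order within $(1+\beta)/2$ of $\eta\tau$, and hence in $[-\frac34,\frac74]$. Starting from $\mathcal H_1$, all intermediate vectors therefore lie in $\mathcal X$, which proves (a).

By (A2), $Z$ maps $\mathcal H_\infty$ onto itself and

$$\kappa(|r|+2)^{-\ell}|x|_r\le|Zx|_{r+\eta}\le\kappa(|r|+2)^\ell|x|_r. \tag{12}$$

On $\mathcal H_\infty$, a palindrome has the form $V^*SV$ with $S\in\{I,A,M\}$, so $Z$ is symmetric and positive. Two applications of (12) give (11) for $\omega=4$. The Heinz inequality, i.e., the operator monotonicity of powers in $[0,1]$, gives the remaining cases of (b).

Higher integer powers of $Z$ give $\|Z^{r/\eta}x\|\sim\|\Lambda^rx\|$ for every $r\ge0$ in the same way, and (c) follows by duality. □

In particular, the lemma applies to $Z=A$.

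### 3.3 Rational ratios

Let $\beta=p/q$ in lowest terms, and choose $i,j\ge0$ with $iq-jp=1$. If both are odd, replace them by $i+p$ and $j+q$. Lemma 3 then gives a word $Z$ of order $1/q$. For $s=0$ we take $Z=A$. Fix an integer $R\ge\mu+2p+2$, and put

$$m=qR,\qquad\zeta=\gamma^{1/q},\qquad n=\big\lceil\gamma^{-\frac1{2(q+\alpha)}}\big\rceil.$$

The next lemma uses the classical device of annihilating the large eigenvalues; cf. [7, Theorem 7.14].

**Lemma 4** *There is a polynomial $F$ of degree at most $c_1n$, divisible by $z^m$, such that at every eigenvalue $z$ of $Z$*
$$z^{q\nu}|1-F(z)|\le c\gamma^\nu,\qquad z^{-q\nu}|F(z)|\le c\gamma^{-\nu},\qquad0\le\nu\le R. \tag{13}$$

PROOF. By (11) and (A3), the eigenvalues of $Z$ satisfy $z_l\le c\,l^{-2\alpha/q}$. Since $h:=n^2\zeta\ge n^{-2\alpha/q}$, at most $cn$ of them exceed $h$. Define a polynomial $\phi$ of degree $n-1$ by

$$\phi(h\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^2 .$$

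Then $\phi(0)=1$ and $0\le\phi(z)\le\min\{1,\zeta/z\}$ on $(0,h]$. Markov's inequality gives $1-\phi(z)\le2z/\zeta$ there. Put

$$\rho(z)=\phi(z)\prod_{z_l>h}(1-z/z_l).$$

On $[0,h]$ the product lies in $[0,1]$ and is at least $1-cnz/h$. It vanishes at the eigenvalues above $h$. Consequently $0\le\rho\le\min\{1,\zeta/z\}$ and $1-\rho\le cz/\zeta$ at all eigenvalues. There the polynomial $F=(1-\rho^m)^m$ satisfies

$$0\le1-F\le m\rho^m\le c\min\{1,\zeta/z\}^m,\qquad0\le F\le m^m(1-\rho)^m\le c\min\{1,z/\zeta\}^m .$$

This implies (13). Finally, $z^m$ divides $F$ because $\rho(0)=1$. □

This polynomial depends on the unknown eigenvalues. A least squares problem finds one that is equally good for the given data.

**Algorithm 1**

1. Compute $b=AT^*y^\delta$ and the vectors $Z^lb$ for $l\le c_1n$.
2. Among the polynomials $F$ of degree at most $c_1n$ that are divisible by $z^m$, minimize
$$J(F)=\|Z^{-3q/2}(b-F(Z)b)\|^2+\gamma^{2R-3}\|Z^{-m}F(Z)b\|^2,$$
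and put $v=F(Z)b$.
3. Return an approximation of $A^{-2}v$ with error at most $\gamma^\mu$.

**Theorem 3** *Let $\beta=p/q$ in lowest terms. There is $C_0$ such that for $C\ge C_0$*
$$k_C(\delta)\le c\,\delta^{-\frac1{(2\mu+1)(\alpha+q)}}.$$

PROOF. *Cost of steps 1 and 2.* We have $b\in\mathcal H_{3/2}$, so step 1 takes $O(n)$ calls by Lemma 3(a), and $J$ is finite by Lemma 3(c). Moreover,

$$J(F)-J(0)=\langle\psi(Z)b,b\rangle,\qquad\psi=z^{-3q}(F^2-2F)+\gamma^{2R-3}z^{-2m}F^2.$$

Since $m\ge3q$, the function $\psi$ is a polynomial of degree at most $2\deg F$. So $J(F)-J(0)$ is determined by inner products of the vectors from step 1, and step 2 needs no calls.

*Error.* Put $b_0=A^2x^\dagger$. Then $|b_0|_{\mu+2}\le c$ and $|b-b_0|_{3/2}\le c\delta$. For the polynomial of Lemma 4, we apply (13) and Lemma 3(c) to $b_0$ and $b-b_0$ separately and obtain

$$|b-F(Z)b|_{3/2}\le c(\gamma^{\mu+1/2}+\delta),\qquad|F(Z)b|_R\le c(\gamma^{\mu+2-R}+\delta\gamma^{3/2-R}).$$

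Hence $\min J\le c\delta^2$, and the minimizer satisfies $|v-b_0|_{3/2}\le c\delta$ and $|v|_R\le c\gamma^{\mu+2-R}$. Splitting the spectrum of $\Lambda$ at $\gamma$ yields

$$|v-b_0|_2\le\gamma^{-1/2}|v-b_0|_{3/2}+\gamma^{R-2}|v|_R+\gamma^\mu|b_0|_{\mu+2}\le c\gamma^\mu.$$

By (A2), $\|A^{-2}v-x^\dagger\|\le c\gamma^\mu$.

*Cost of step 3.* If $p=0$, then $A^{-2}v$ is a linear combination of vectors already computed. If $p\ge1$, it is the solution of

$$Gx=M^{2q}A^{2p-2}v,\qquad G:=M^{2q}A^{2p}.$$

The words $G$ and $G^*=A^{2p}M^{2q}$ have order zero. They are therefore isomorphisms of each $\mathcal H_r$, with known bounds. Landweber iteration for this equation, started at zero with a suitable fixed step size, converges linearly in $\mathcal X$. Since $\|A^{-2}v\|\le c$, it needs $O(N)$ steps. The right-hand side and all iterates lie in $\mathcal H_{R-2}\subset\mathcal H_{2p}=\mathcal D(M^{2q})$, so all calls are permitted.

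The total number of calls is $O(n+N)=O(n)$. □

### 3.4 Irrational ratios

For irrational $\beta$ there are words of arbitrarily small positive order, but the constants in (11) grow exponentially with their length. We control this growth with a chain of words, each of which preconditions its predecessor.

**Proposition 2** *Let $Z_0=A,Z_1,\dots,Z_n$ be words as in Lemma 3, with orders $\eta_i\in(2^{-i-1},2^{-i}]$ and lengths $\ell_i\le N$. For $C\ge C_0$ and small $\delta$,*
$$\log k_C(\delta)\le c\Big(\sum_{i=0}^n\ell_i+2^{-n}N+(n+1)\log N\Big). \tag{14}$$
*The constants and the threshold for $\delta$ do not depend on the chain.*

PROOF. Call an operator *available at cost $k$* if it is a selfadjoint polynomial in $Z_0,\dots,Z_n$, with coefficients independent of the problem, that can be applied to every vector of $\mathcal H_1$ with at most $k$ calls. Such operators map $\mathcal H_1$ into itself. By (11), $\|Z_i\|\le K^{4\ell_i}\le\Theta:=K^{4N}$. We find numbers $k_i\ge1$ with the following property:

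> For every $t\in[\gamma^{\eta_i},2\Theta]$, an operator within $e^{-N^2}$ of $(Z_i+t)^{-1}$ in norm is available at cost $k_i$.

The tool is Richardson iteration. Let $Q=Z_i+t$, and suppose that $P$ is available and $\chi^{-1}Q^{-1}\le P\le Q^{-1}$. Then $l$ steps of $x\leftarrow x+P(b-Qx)$, started at zero, produce $S_lb$, where

$$Q^{-1}-S_l=Q^{-1/2}(I-Q^{1/2}PQ^{1/2})^lQ^{-1/2}.$$

Thus $S_l$ is selfadjoint and $\|Q^{-1}-S_l\|\le e^{N-l/\chi}$. It suffices to take $l=\lceil2\chi N^2\rceil$.

*The last word.* For $i=n$, take $P=(K^{4\ell_n}+t)^{-1}I$ and $\chi=1+K^{4\ell_n}\gamma^{-\eta_n}$. This gives

$$k_n\le cN^3K^{4\ell_n}\exp(2^{-n}N). \tag{15}$$

*From $i+1$ to $i$.* Put $Z=Z_{i+1}$, $\omega=\eta_i/\eta_{i+1}\in(1,4)$ and $\tau=t^{1/\omega}\in[\gamma^{\eta_{i+1}},2\Theta]$. By (11), both $Z_i$ and $Z^\omega$ are comparable to $\Lambda^{\eta_i}$. Hence

$$\chi_0^{-1}(Z+\tau)^\omega\le Q\le\chi_0(Z+\tau)^\omega,\qquad\chi_0:=8K^{4(\ell_i+\ell_{i+1})}. \tag{16}$$

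Let $\tau_j=2^j\tau$, and let $j_*\ge0$ be the first index with $\tau_{j_*}\ge\Theta$. Then $\tau_{j_*}\le2\Theta$ and $j_*+1\le cN$. For $0\le z\le\Theta$,

$$\tfrac1{256}(z+\tau)^{-\omega}\le\sum_{j=0}^{j_*}\tau_j^{4-\omega}(z+\tau_j)^{-4}\le(j_*+1)(z+\tau)^{-\omega}. \tag{17}$$

The upper bound holds term by term. For the lower bound, take the first $j$ with $\tau_j\ge z$. Its term is at least $\tau_j^{-\omega}/16$, and $\tau_j\le2(z+\tau)$.

Evaluate the sum in (17) at $Z$, and replace each resolvent $(Z+\tau_j)^{-1}$ by its available approximation. The resulting operator $\tilde P$ is available at cost $4(j_*+1)k_{i+1}$. The replacement changes the sum by at most $e^{cN-N^2}$ in norm, while the sum is at least $e^{-cN}I$. For large $N$, the operator $\tilde P$ thus lies between half and twice the exact sum.

By (16) and (17), we can use $P=\tilde P/(2(j_*+1)\chi_0)$ with $\chi=1024(j_*+1)\chi_0^2$. Therefore

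$$k_i\le cN^4K^{8(\ell_i+\ell_{i+1})}k_{i+1}.$$

Together with (15), this bounds $\log k_0$ by the right-hand side of (14).

*The regularized solution.* Let $m=\lceil\mu\rceil$, and let

$$\rho(\lambda)=\Big(\frac\gamma{\lambda+\gamma}\Big)^m,\qquad g(\lambda)=\frac{1-\rho(\lambda)}\lambda=\sum_{l=1}^m\frac{\gamma^{l-1}}{(\lambda+\gamma)^l}$$

be the functions of iterated Tikhonov regularization. Put $x=g(A)^2b$, where $b=AT^*y^\delta\in\mathcal H_1$. By Lemma 3(c), $x^\dagger=A^\mu w$ with $\|w\|\le c$. Since $0\le1-(\lambda g)^2\le2\rho$ and $g\le\min\{1/\lambda,m/\gamma\}$,

$$\|x-x^\dagger\|\le c\sup_{\lambda>0}\lambda^\mu\rho(\lambda)+\delta\sup_{\lambda>0}\lambda^{3/2}g(\lambda)^2\le c\gamma^\mu+\delta\sqrt{m/\gamma}\le c\gamma^\mu.$$

Now $g(A)^2$ is a polynomial of degree $2m$ in $(A+\gamma)^{-1}$. Replacing this resolvent by its available approximation changes $x$ by at most $e^{cN-N^2}\le\gamma^\mu$. The total cost is at most $2mk_0+3$. □

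Recall that $\beta$ is *badly approximable* if the ratios $q_{n+1}/q_n$ are bounded. This holds, e.g., for all quadratic irrationals.

**Theorem 4** *Let $\beta$ be irrational and $C\ge C_0$. Then*
$$\log k_C(\delta)\le c\min_n\big(q_n\log(2q_n)+N/q_n\big)\le c\,D(N)\log D(N). \tag{18}$$
*If $\beta$ is badly approximable, then $\log k_C(\delta)\le c\sqrt N$.*

PROOF. Let $p/q$ be a convergent with $q\ge2^{i+4}$. Modulo one, the numbers $-j\beta$, $1\le j\le q$, lie within $1/q$ of the numbers $-jp/q$, which run through all multiples of $1/q$. So one of them falls into the interval $(2^{-i-2},2^{-i-1}]$, whose length is at least $4/q$. Write this point as $l-j\beta$, where $1\le l\le q$. Lemma 3, applied to $(2l,2j)$, gives a word $Z_i$ of order in $(2^{-i-1},2^{-i}]$ and length at most $4q$.

The minimum in (18) is $o(N)$ because $q_n\to\infty$. For large $N$, a minimizing denominator $q$ therefore satisfies $16\le q\le N/4$. Use this $q$ to construct $Z_1,\dots,Z_n$, where $n$ is now defined by $2^{n+4}\le q<2^{n+5}$. Then (14) gives

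$$\log k_C(\delta)\le c\,(q\log q+N/q+\log^2N).$$

The last term is absorbed, since $q+N/q\ge2\sqrt N$. The second inequality in (18) follows by inserting the denominator at which $D(N)$ is attained.

If $\beta$ is badly approximable, use for each $i$ the smallest denominator $q\ge2^{i+4}$, so that $\ell_i\le c2^i$. With $2^n\le\sqrt N<2^{n+1}$, the right-hand side of (14) is $O(\sqrt N)$. □

Theorems 2–4 prove (3) and (4). We record two consequences, in which $C$ is sufficiently large.

**Corollary 1** *Let $\beta$ be irrational. Then $k_C(\delta)=\delta^{-o(1)}$ and $\log k_C(\delta)\ge c\sqrt{\log(1/\delta)}$. The bound $\log k_C(\delta)=O(\sqrt{\log(1/\delta)})$ holds if and only if $\beta$ is badly approximable. Moreover,*
$$\limsup_{\delta\to0}\frac{\log\log k_C(\delta)}{\log\log(1/\delta)}=1-\frac1\iota,$$
*where $\iota=1+\limsup_n\log q_{n+1}/\log q_n\in[2,\infty]$ is the irrationality exponent of $\beta$.*

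PROOF. The first assertions follow because the minimum in (18) is $o(N)$ and $D(N)\ge2\sqrt N$. At $N=q_nq_{n+1}$, (10) gives $D(N)\ge\sqrt{Nq_{n+1}/q_n}$. With Theorems 2 and 4 this proves the equivalence.

The same theorems give $\log\log k_C(\delta)=(1+o(1))\log D(N)$. On the range $q_n^2\le N<q_{n+1}^2$, the quotient $\log\min\{N/q_n,q_{n+1}\}/\log N$ is largest at $N=q_nq_{n+1}$, where it equals $\log q_{n+1}/\log(q_nq_{n+1})$. The formula now follows from (10). □

**Corollary 2** *The exponent $f(s)$ in (2) is optimal among the methods of Definition 1 if and only if $s=0$ or $s=-a/2$.*

PROOF. For $\beta=0$ and $\beta=\frac12$ we have $q=1/(1-\beta)$. For any other rational $\beta\in[0,\frac12]$ we have $q\ge3>1/(1-\beta)$. The irrational case follows from Corollary 1. □

**Remark 3** The lower bounds concern a preconditioner that is available only as a black box. If $(\Lambda+\gamma)^{-1}$ can also be applied, it is a uniformly good preconditioner for $A+\gamma$, and $O(\log(1/\delta))$ applications suffice. The upper bounds are statements in exact arithmetic, and the methods use the parameters $u,\alpha,\kappa$, which HSCGNE does not need. We make no claim about their efficiency at practical noise levels. Whether the factor $\log D$ in (4) can always be removed is left open.

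## 4 Examples

**Example 1 (An inverse source problem)**

The first numerical test of [5] uses $T=(I-\Delta)^{-1}$ on the unit square with Dirichlet conditions, and $M=L^2=-\Delta$. Assumption 1 holds after normalization, with $a=2$, $s=-1$ and $\alpha=1$. For the limiting smoothness $u=\frac12$ of solutions with jumps, Theorem 1 gives $O(\delta^{-4/15})$ steps. Here $\beta=\frac12$. By Theorem 2, no deterministic method based on $T$, $T^*$ and $M$ guarantees a smaller exponent on the class of problems with these parameters.

**Example 2 (Elliptic smoothing on a closed surface)**

Let $T$ be an injective elliptic pseudodifferential operator of order $-a$, $a\ge2$, on a closed Riemannian surface, and let $L$ be a multiple of $(I-\Delta)^{1/2}$. Elliptic regularity gives (A2) for a suitable $\kappa$. Weyl's law gives (A3) with $\alpha=a/2$ if the multiple is large enough. We take the differential operator $M=L^2$ as preconditioner, so that $\beta=1/a$. For $u=\frac12$, the costs on the corresponding problem classes are as follows.

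| $a$ | $\beta$ | HSCGNE | optimal cost |
|---|---|---|---|
| $2$ | $1/2$ | $\delta^{-4/15}$ | $\delta^{-4/15}$ |
| $1+\sqrt2$ | $\sqrt2-1$ | $\delta^{-0.284\ldots}$ | $\exp\big(\Theta(\sqrt{\log(1/\delta)})\big)$ |
| $5/2$ | $2/5$ | $\delta^{-2/7}$ | $\delta^{-2/15}$ |
| $3$ | $1/3$ | $\delta^{-2/7}$ | $\delta^{-4/21}$ |

Table 1: Worst-case orders of the number of operator applications; Example 2.

In the last two rows, Algorithm 1 attains the optimal order with the word $Z=MT^*TM$.
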